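\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\Lq}[2]{\|#1\|_{L^{#2}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Sharp Sure Screening Thresholds for Arbitrary Incoherent Designs in Ultrahigh-dimensional Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correlation-based screening keeps the $d$ variables of a linear model that are most correlated with the response. Ahmed and Bajwa gave conditions under which no active variable is lost for an arbitrary $n\times p$ design. This paper determines how large $d$ has to be when the support is uniformly random. First, it proves a non-asymptotic guarantee for every design. The leading term has the Gaussian form, with the sharp constant, and the worst-case coherence $\mu$ multiplies only the Euclidean norm of the $\log p$ largest coefficients and a factor $\log n$. Second, it proves a matching converse for each nearly tight incoherent design: the smallest sufficient $d$ is $p^{1-r+o(1)}$ if $r\le1$ and equals the sparsity if $r>1$, where $r$ is the limit of $\bmin^2/(2(\sigma^2+\|\beta\|^2/n)\log p)$. For coefficients of comparable size, the worst-case coherence need only satisfy $\mu\sqrt{\log p}\,\log n\to0$, whereas existing arguments need $\mu\lesssim1/\log p$ to reach even the right order. Third, it shows that the coherence level $1/\sqrt{\log p}$ is optimal up to powers of $\log n$. The main tool is a decomposition of the Gram matrix of any incoherent design into a part with short factors and a part with sub-Gaussian rows.
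\end{abstract}

\section{Introduction}
Consider the linear model $y=X\beta+\eta$ with $n$ samples and $p$ variables, of which only $k<n$ are active. When $\log p$ is as large as a power of $n$, it is common to rank the variables by their marginal correlations $|X_t^\top y|$ and to pass only the top $d$ to a more expensive method. This step is said to achieve \emph{sure screening} if all active variables survive with high probability~\cite{FL}. We ask how small $d$ can be for a given design matrix, about which we know only a few computable quantities.

\subsection{Relationship to Prior Work}
For Gaussian designs, marginal correlations are well understood~\cite{FL,FRG,GJWY}. In particular, they can handle $k\asymp n/\log p$ coefficients of comparable size. For fixed designs, necessary and sufficient conditions for success uniformly over a class of coefficient vectors appear in~\cite{WLD,KAT}.

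Our starting point is the ExSIS analysis of Ahmed and Bajwa~\cite{AB}. Their main theorem assumes the \emph{screening condition} $\|(X^\top X-I)\beta\|_\infty\le b\|\beta\|$ and gives sure screening when
\begin{equation}\label{eq:AB}
\bmin>2b\|\beta\|+4\sigma\sqrt{\log p},\qquad
d\ge\frac{\sqrt k\,\|\beta\|}{\bmin-2b\|\beta\|-4\sigma\sqrt{\log p}}.
\end{equation}
The screening condition involves the unknown $\beta$. They certify it through the worst-case coherence $\mu$, with $b=\mu\sqrt k$ for all supports and, following~\cite{BCJ}, with $b\asymp\mu\sqrt{\log p}$ for a random support. This allows $k\lesssim\max\{\mu^{-1},\mu^{-2}/\log p\}$. An earlier average-case bound of this kind is due to Schnass and Vandergheynst~\cite{SV}.

More can be proved from second moments of the Gram matrix; see~\cite{RS} and, for zero--one signals,~\cite{IJKM}. Bernstein's inequality for each row of the Gram matrix, followed by a union bound, gives a Gaussian term plus an error of order $\mu\|\beta\|_\infty\log p$. This reaches $k\asymp n/\log p$ for tight frames with $\mu\lesssim1/\log p$, a coherence level also familiar from the lasso~\cite{CP}. The closest statement to ours is \cite[Theorem~10]{RS}, which assumes random signs and does not have sharp constants. Its arXiv text states the weaker hypothesis $\mu^2\lesssim1/\log p$. However, the failure probability in its proof contains a term $2p\,\omega^{\gamma^2/\mu^2}$, where $\gamma^2\asymp1/\log p$ and $\omega$ is of constant order when $k\asymp n/\log p$. As far as we can see, that proof therefore also requires $\mu\lesssim1/\log p$.

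This requirement is severe in ultrahigh dimensions. Alon's bound $\mu^2\gtrsim\log p/(n\log n)$~\cite{Alon} shows that no design meets it when $\log p=n^\alpha$ with $\alpha>1/3$. In that range, none of the arguments above gets polynomially past $k\asymp\mu^{-1}$.

\subsection{Our Contributions}
We work with the random-support model used in~\cite{AB,BCJ}. Theorem~\ref{th:main} replaces \eqref{eq:AB} by a trade-off between $\bmin$ and $d$ that holds for every design and depends on it only through computable quantities. Up to a factor $\log n$, it reduces the error $\mu\|\beta\|_\infty\log p$ to at most $\mu\|\beta\|_\infty\sqrt{\log p}$, and it keeps the sharp constant in the Gaussian term. Theorem~\ref{th:exact} shows that the Gaussian term is exact for each nearly tight design whose error term is negligible. Proposition~\ref{pr:opt} shows that the error term is necessary up to a factor $\log n$.

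For example, let $\log p=n^{0.4}$ and $\mu=n^{-0.25}$, and take a centered tight design, equal coefficients and no noise. The guarantees of~\cite{AB} and the Bernstein argument stop at about $k=n^{0.25}$. We show that the threshold is $k\sim n^{0.6}/2$, which is well above even $\mu^{-2}$.

The proofs borrow several ideas. Tensor powers are used as in~\cite{Welch,Alon}. Our greedy partitions are in the spirit of entropy-efficient decompositions of measures~\cite{Eldan} and density-restoring partitions~\cite{GPW}. One step is a truncated transport--entropy inequality (cf.~\cite{BG}), and the converse combines a second moment bound with concentration, as in~\cite{Frieze}. To our knowledge, the moment comparison in Proposition~\ref{pr:mom} and the decomposition in Lemma~\ref{le:dec} are new.

\subsection{Notation and Organization}
We write $[[p]]=\{1,\dots,p\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $\Lq{Y}{q}=(\E|Y|^q)^{1/q}$. The Euclidean norm of the $\ell$ largest entries of $v$ in absolute value is $\|v\|_{(\ell)}$, so $\|v\|_{(\ell)}\le\min\{\|v\|,\sqrt\ell\|v\|_\infty\}$. For a function on a finite index set, $L^q$ norms and the mean, denoted by a bar, refer to the uniform measure. The letter $C$ denotes absolute constants that may change from line to line.

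Sec.~\ref{sec:prob} sets up the problem, Sec.~\ref{sec:suff} gives the general guarantee, and Sec.~\ref{sec:exact} establishes its sharpness. Sec.~\ref{sec:conc} concludes. The lemmas are proved in the appendices.

\section{Problem Formulation}\label{sec:prob}
Let $X\in\R^{n\times p}$ be a fixed matrix with unit-norm columns, where $p\ge2n$, and let $1\le k<n$. Fix $a\in\R^k$ with non-zero entries. Draw $J_1,\dots,J_k$ uniformly without replacement from $[[p]]$, and put $\beta=\sum_ia_ie_{J_i}$ and $\cS=\{J_1,\dots,J_k\}$. Thus the signs and sizes of the coefficients are arbitrary, and $\bmin=\min_i|a_i|$ and the norms of $\beta$ are deterministic. We observe $y=X\beta+\eta$, where $\eta\sim\mathcal N(0,\sigma^2I)$ is independent of $\beta$ and $\sigma\ge0$.

The screening procedure is Algorithm~1 of~\cite{AB}: compute $w=X^\top y$ and keep the $d$ indices with the largest $|w_t|$. It retains $\cS$ as soon as $d$ is at least the \emph{minimum model size}
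\[
d^\star:=\big|\{t:|w_t|\ge\min_{j\in\cS}|w_j|\}\big|\ge k.
\]
Our lower bounds on $d^\star$ count only strict inequalities, so the treatment of ties is immaterial.

The first inequality in \eqref{eq:AB} already forces $d^\star=k$ with high probability. Indeed, on the event $\|X^\top\eta\|_\infty\le2\sigma\sqrt{\log p}$ used in~\cite{AB}, it gives $\|w-\beta\|_\infty<\bmin/2$. This is the usual thresholding argument~\cite{BCJ}. A real trade-off in $d$ can therefore appear only at signal strengths that \eqref{eq:AB} excludes.

Let $H=X^\top X-I$. We describe the design by its worst-case coherence, its average coherence and its normalized spectral norm:
\[
\mu=\max_{t,j}|H_{tj}|,\qquad \nu=\frac1{p-1}\max_t\Big|\sum_jH_{tj}\Big|,\qquad \rho=\frac{\|X\|}{\sqrt p}.
\]
We have $n^{-1/2}\le\rho\le1$, with $\rho=n^{-1/2}$ for tight frames, and $\mu\ge(2n)^{-1/2}$ by the Welch bound~\cite{Welch}. The effective noise level is
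\[
\tau:=\sqrt{\sigma^2+\rho^2\|\beta\|^2}.
\]

\section{Sufficient Conditions for Sure Screening}\label{sec:suff}
For $0<\delta\le1/2$ and $k\le d\le p$, define
\[
\Lambda=\log\frac{4n}\delta,\qquad \ell=\Big\lceil\log\frac p\delta\Big\rceil,\qquad
\Gamma_d=\sqrt{2\log\frac k\delta}+\sqrt{2\log\frac{p}{(d-k+1)\delta}}.
\]

\begin{theorem}[Sure Screening for Arbitrary Designs]\label{th:main}
There is an absolute constant $C$ with the following property. Put
\[
\mathcal R=\mu\Lambda\|\beta\|_{(\ell)}+\big(\sqrt\mu+k/p\big)\tau\sqrt\ell .
\]
Then $d^\star\le d$ with probability at least $1-8\delta$ whenever
\begin{equation}\label{eq:main}
\bmin>\tau\,\Gamma_d+C\mathcal R+2\nu\Big|\sum_j\beta_j\Big|.
\end{equation}
The same conclusion holds whenever
\begin{equation}\label{eq:mainb}
\bmin>\sigma\,\Gamma_d+C\mu\sqrt\Lambda\,\|\beta\|+2\nu\Big|\sum_j\beta_j\Big|.
\end{equation}
\end{theorem}

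\subsection{Discussion}
Condition \eqref{eq:main} is the main assertion. Its leading term $\tau\Gamma_d$ is what one would get if the entries of $w-\beta$ were $\mathcal N(0,\tau^2)$. The second term of $\mathcal R$ is negligible compared with $\tau\sqrt\ell$ when $\mu$ and $k/p$ are small. The first term of $\mathcal R$ does not grow with $k$ once $k\ge\ell$. This is why the sparsity can exceed $\mu^{-2}$.

Condition \eqref{eq:mainb} is a by-product that needs no spectral information. If $\nu\le\mu/\sqrt n$, as assumed in~\cite{AB}, its last term is at most $2\mu\|\beta\|$. The choice $\delta=1/p$ then recovers the random-support theorem of~\cite{AB}, up to constants, with $d=k$. The choice $\delta=1/n$ replaces its $\mu\sqrt{\log p}$ by $\mu\sqrt{\log n}$.

\subsection{Proof of Theorem~\ref{th:main}}
The Bernstein argument treats each of the $p$ rows of $H$ as if it had many entries of size $\mu$. Our first lemma shows that few rows can behave in this way, once a matrix with short factors has been subtracted. The second lemma controls a single row of the remainder, and the third controls the subtracted matrix.

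\begin{lemma}[Decomposition of the Gram Matrix]\label{le:dec}
There are a set $\Omega\subset[[p]]$, vectors $u_t,c_j\in\R^n$ of squared norm at most $2\mu$, and scales $s_t\in\{1,2,4,\dots\}$ such that the functions
\[
g_t(j)=(H_{tj}-u_t^\top c_j)\one\{j\in\Omega\},\qquad t,j\in[[p]],
\]
have the following properties.
\begin{enumerate}
\item[(i)] $\Lq{g_t}{q}\le C\mu\sqrt{q/s_t}$ for all $t$ and all $q\ge2$.
\item[(ii)] For every $s$, at most $e^{16s\Lambda}$ rows have $s_t=s$. All but at most $p^{1/4}$ rows have $s_t\ge\log p/(16\Lambda)$.
\item[(iii)] $|\Omega^c|\le pe^{-12\Lambda}$, $c_j=0$ for $j\notin\Omega$, and $p^{-1}\sum_jc_jc_j^\top\preceq\rho^2I$.
\end{enumerate}
If $\log p\le16\Lambda$, all $u_t$ and $c_j$ are zero.
\end{lemma}

\begin{lemma}\label{le:row}
Let $f:[[N]]\to\R$ satisfy $\Lq f2\le v$ and $\Lq fq\le\theta\sqrt q$ for all $q\ge2$. Let $k\le\min\{N/2,n\}$, let $J_1,\dots,J_k$ be drawn without replacement from $[[N]]$, and let $G\sim\mathcal N(0,\sigma^2)$ be independent of them. For any $a\in\R^k$, put $Z=\sum_ia_i(f(J_i)-\bar f)+G$. For $0<x\le\ell$, each of the following holds with probability at least $1-2e^{-x}$:
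\begin{align}
|Z|&\le(1+4k/N)\sqrt{2x(\sigma^2+v^2\|a\|^2)}+C\theta\sqrt{x\Lambda}\,\|a\|_{(\ell)},\label{eq:rowa}\\
|Z|&\le\sigma\sqrt{2x}+C\theta\sqrt x\,\|a\|.\label{eq:rowb}
\end{align}
\end{lemma}

\begin{lemma}\label{le:str}
For the vectors in Lemma~\ref{le:dec}, with probability at least $1-2\delta$,
\[
\max_t\Big|u_t^\top\sum_ia_i(c_{J_i}-\bar c)\Big|\le C\min\Big\{\mu\sqrt\Lambda\|a\|,\ \rho\sqrt{\mu\ell}\,\|a\|+\mu\sqrt\Lambda\|a\|_{(\ell)}\Big\}.
\]
\end{lemma}

These lemmas are proved in Appendices~\ref{ap:dec}--\ref{ap:str}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Inactive variables.} By (iii), all $J_i$ lie in $\Omega$ with probability at least $1-\delta$. On this event,
\begin{equation}\label{eq:split}
w_t-\beta_t=Z_t+u_t^\top\sum_ia_i(c_{J_i}-\bar c)+\Big(\frac1p\sum_{j\in\Omega}H_{tj}\Big)\sum_ia_i,
\end{equation}
where $Z_t=\sum_ia_i(g_t(J_i)-\bar g_t)+X_t^\top\eta$. In absolute value, the last term is at most $\nu|\sum_ia_i|+\mu\|a\|_\infty$. By Lemma~\ref{le:str}, the middle term is at most $C\mathcal R$ for all $t$, except with probability $2\delta$.

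Put $x_0=\log(p/((d-k+1)\delta))$ and $x_t=\min\{x_0,18s_t\Lambda\}$. Since $p^{-1}\sum_jH_{tj}^2\le\rho^2$, property (iii) gives $\Lq{g_t}2\le(1+\sqrt{2\mu})\rho$. Apply \eqref{eq:rowa} with $\theta=C\mu/\sqrt{s_t}$ and $x=x_t$, and note that $\theta\sqrt{x_t}\le C\mu\sqrt\Lambda$. We obtain
\begin{equation}\label{eq:Zt}
|Z_t|\le\tau\sqrt{2x_0}+C\mathcal R
\end{equation}
except with probability $2e^{-x_t}$. By (ii), the probability that some row with $x_t<x_0$ violates \eqref{eq:Zt} is at most $\sum_{s\ge1}2e^{-2s\Lambda}\le\delta$. Among the other rows, the expected number of violations is at most $2(d-k+1)\delta$. By Markov's inequality, there are at most $d-k$ of them except with probability $2\delta$. Hence, with probability at least $1-6\delta$, all but at most $d-k$ inactive indices satisfy
\begin{equation}\label{eq:inact}
|w_t|\le\tau\sqrt{2x_0}+C\mathcal R+\nu\Big|\sum_ia_i\Big|.
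\end{equation}

\emph{Active variables.} Given $J_i=t$, the other indices are drawn without replacement from $[[p]]\setminus\{t\}$. On this set, $f(j)=H_{tj}$ satisfies $|f|\le\mu$, $|\bar f|\le\nu\le\mu$ and $\Lq f2^2\le(p\rho^2-1)/(p-1)\le\rho^2$. Apply \eqref{eq:rowa} with $\theta=\mu$ and $x=\log(k/\delta)\le\Lambda$, and take a union bound over $i$. With probability at least $1-2\delta$,
\begin{equation}\label{eq:act}
\max_{t\in\cS}|w_t-\beta_t|\le\tau\sqrt{2\log(k/\delta)}+C\mathcal R+\nu\Big|\sum_ia_i\Big|.
\end{equation}
Under \eqref{eq:main}, every active variable now outranks every inactive variable that satisfies \eqref{eq:inact}. Thus $d^\star\le d$. For \eqref{eq:mainb}, repeat the argument with \eqref{eq:rowb} in place of \eqref{eq:rowa} and with the first bound of Lemma~\ref{le:str}.
\end{proof}

\section{Screening of Nearly Tight Design Matrices}\label{sec:exact}
We now let $n\to\infty$, with $X$, $p$, $k$, $a$ and $\sigma$ depending on $n$.

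\subsection{Main Result}
\begin{theorem}[The Minimum Model Size]\label{th:exact}
Suppose that $\log p/\log n\to\infty$, $n\rho^2\to1$, $\mu\to0$, and
\begin{equation}\label{eq:U}
\mu\log n\,\|\beta\|_{(\lceil\log p\rceil)}+\nu\Big|\sum_j\beta_j\Big|=o\big(\bmin+\tau\sqrt{\log p}\big).
\end{equation}
Suppose also that
\[
\frac{\bmin^2}{2(\sigma^2+\|\beta\|^2/n)\log p}\to r\in[0,\infty].
\]
If $r>1$, then $\Pr(d^\star=k)\to1$. If $r\le1$, then $\log d^\star/\log p\to1-r$ in probability.
\end{theorem}

\begin{proof}
Put $L=\log p$ and $\delta=1/n$, so that $\Lambda\asymp\log n$ and $\ell\sim L$. The last two terms of \eqref{eq:main} are $o(\bmin+\tau\sqrt L)$. If $r>1$, apply Theorem~\ref{th:main} with $d=k$. If $0<r'<r\le1$, apply it with $d=k+\lceil p^{1-r'}\rceil$, for which $\Gamma_d\sim\sqrt{2r'L}$. This proves the upper bounds.

For the lower bound, fix $r<r_1<r_2<1$ and put $h=\tau\sqrt{2r_1L}$. The left side of \eqref{eq:U} and $\mathcal R$ are now $o(h)$. By \eqref{eq:act}, the weakest active variable has $|w_t|\le\tau\sqrt{2rL}+o(h)$ with probability tending to one. It suffices to show that at least $p^{1-r_2}$ indices satisfy $w_t-\beta_t\ge h-o_P(h)$, because $k=p^{o(1)}$ and $r_2$ can be arbitrarily close to $r$.

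\emph{Step 1 (Reduction to small summands).} Consider the rows with $s_t\ge L/(16\Lambda)$. They satisfy $\Lq{g_t}q\le\theta\sqrt q$ with $\theta=C\mu\sqrt{\Lambda/L}$. Let $\hat g_t$ be $g_t\one\{|g_t|\le e\theta\sqrt{8\Lambda}\}$ minus its mean. The truncation acts with probability at most $e^{-8\Lambda}$, so the discarded part has $L^2$ norm at most $2\theta e^{-2\Lambda}=o(\rho)$. Let $\mathcal I$ index all but the $\ell$ largest $|a_i|$, and put
\[
W_t=\sum_{i\in\mathcal I}a_i\hat g_t(J_i)+X_t^\top\eta .
\]
Then $w_t-\beta_t-W_t=o_P(h)$ uniformly over these rows. To see this, use \eqref{eq:split} and Lemma~\ref{le:str}, bound the contribution of the $\ell$ largest coefficients by \eqref{eq:rowb}, and bound that of the discarded parts by \eqref{eq:rowa}. In both applications we take $\sigma=0$ and $x=\ell$, so each union bound costs $2pe^{-\ell}\le2/n$.

Each summand $a_i\hat g_t(J_i)$, $i\in\mathcal I$, is bounded by
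\[
\Delta:=C\theta\sqrt{\Lambda/\ell}\,\|a\|_{(\ell)}=o(\tau/\sqrt L).
\]
Since $k^2/p\to0$, we may take the $J_i$ to be independent from now on.

\emph{Step 2 (Variances).} Let $\bar X$ be the mean column, so $\|\bar X\|\le\rho$. By (iii) and $\mu\to0$, the function $\hat g_t$ differs from $j\mapsto X_t^\top(X_j-\bar X)$ by $o(\rho)$ in $L^2$, uniformly in $t$. The latter function has variance at most $\rho^2$. The average of this variance over all $t\in[[p]]$ is
\[
p^{-2}\|X^\top X\|_F^2-p^{-1}\|X^\top\bar X\|^2\ge n^{-1}-\rho^4=(1-o(1))\rho^2 .
\]
Together with (ii), this gives a set $\mathcal T$ of at least $p/2$ of our rows on which $\Var\hat g_t\sim\rho^2$ uniformly. In particular $\rho\le C\theta$, so $\rho\|a\|_{(\ell)}=o(\tau)$. Using also $\|X_t+X_{t'}\|^2\le2+2\mu$, we get, uniformly over distinct $t,t'\in\mathcal T$,
\[
\Var W_t\sim\tau^2,\qquad \Var(W_t+W_{t'})\le(2+o(1))\tau^2 .
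\]

\emph{Step 3 (Second moment).} As $\Delta\sqrt L/\tau\to0$, we have $L^{-1}\log\E\exp(\lambda\sqrt LW_t/\tau)\to\lambda^2/2$ for every real $\lambda$, along every sequence of rows in $\mathcal T$. The G\"artner--Ellis theorem gives $\Pr(W_t\ge h)=p^{-r_1+o(1)}$ uniformly. Bernstein's inequality gives $\Pr(W_t+W_{t'}\ge2h)\le p^{-2r_1+o(1)}$. Let $N=|\{t\in\mathcal T:W_t\ge h\}|$ and $N_1=\lceil\E N/2\rceil=p^{1-r_1+o(1)}$. By the Paley--Zygmund inequality, $\Pr(N\ge N_1)\ge p^{-o(1)}$.

\emph{Step 4 (Concentration).} Let $F$ be the maximum of $N_1^{-1}\sum_{t\in A}W_t$ over sets $A\subset\mathcal T$ of size $N_1$. Then $\Pr(F\ge h)\ge p^{-o(1)}$. The exponential moments in Step~3 also give $\E\max_{\mathcal T}|W_t|=O(h)$.

We use Talagrand's inequality in the form of \cite[Theorems~1.1 and~1.2]{KR}. If $F$ is the maximum of a finite family of sums of centered functions of independent variables, each term is bounded by $\Delta$, and each sum has variance at most $V$, then
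\[
\Pr(|F-\E F|>x)\le2\exp\Big(-\frac{x^2}{2V+4\Delta\E F+3\Delta x}\Big).
\]
This covers the Gaussian part of $W_t$: for fixed $n$, approximate $\eta$ by normalized sums of independent sign vectors and pass to the limit. With $V=2\tau^2$ and fixed $\varepsilon>0$, we get $\Pr(|F-\E F|>\varepsilon h)\le2p^{-\varepsilon^2r_1/C}$ for large $n$. It follows first that $\E F\ge h-o(h)$, and then that $F\ge h-o_P(h)$.

Finally, $N_2:=\lceil p^{1-r_2}\rceil=o(N_1)$, so the $N_2$ largest $W_t$ contribute $o_P(h)$ to $F$. The $N_2$-th largest $W_t$ is therefore at least $h-o_P(h)$, as required.
\end{proof}

\begin{corollary}\label{co:flat}
Suppose that $\log p/\log n\to\infty$, $n\rho^2\to1$, $\nu=O(1/n)$ and
\[
\mu\sqrt{\log p}\,\log n\to0 .
\]
Then Theorem~\ref{th:exact} applies whenever $\|\beta\|_\infty=O(\bmin)$ and the limit $r$ exists. For coefficients of equal magnitude and $\sigma=0$, we have $r=\lim n/(2k\log p)$.
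\end{corollary}
\begin{proof}
The first term of \eqref{eq:U} is $o(\bmin)$, and the second is at most $\nu\sqrt n\|\beta\|=O(\tau)$.
\end{proof}

\subsection{Optimality of the Coherence Requirement}
\begin{proposition}\label{pr:opt}
Let $\varepsilon\to0$ satisfy $\varepsilon^2\log p/\log n\to\infty$ and $\varepsilon^2n/\log p\to\infty$. Let $k=\lceil16\varepsilon^{-2}\rceil$, $a=(1,\dots,1)$ and $\sigma=0$, so that $r=\infty$. There are designs with $n\rho^2\to1$, $\nu=o(1/n)$ and $\mu\le(1+o(1))\varepsilon$ for which $\log d^\star/\log p\to1$ in probability.
\end{proposition}

\begin{proof}
Put $N=\lceil\varepsilon n\rceil$ and $\mathcal D=\{z/\|z\|:z\in\mathbb Z^N,\ 0<\|z\|_1\le k\}$. Then $|\mathcal D|\le(2N+1)^k=p^{o(1)}$. Draw independent columns $X_j=(\sqrt\varepsilon\,U_j,\sqrt{1-\varepsilon}\,V_j)$. Here $V_j$ is uniform on the unit sphere of $\R^{n-N}$. Independently, $U_j$ is uniform on $\{\pm e_1,\dots,\pm e_N\}$ with probability $1-1/n$, and uniform on $\mathcal D$ otherwise.

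The columns are centered, and all eigenvalues of their covariance are $(1+o(1))/n$. Their empirical first and second moments are within $O_P(p^{-1/2})$ of the true ones. Moreover, $\max_{i\ne j}|V_i^\top V_j|=O_P(\sqrt{\log p/n})=o_P(\varepsilon)$. This gives the claims on $\rho$, $\nu$ and $\mu$ with probability tending to one.

Since $k=o(n)$, all active $U_j$ are signed basis vectors with probability tending to one. Their sum $z$ then has $\E\|z\|^2=k$ and $\Var\|z\|^2\le2k^2/N$. Hence $\varepsilon\|z\|\ge4-o_P(1)$ and $z/\|z\|\in\mathcal D$. Given the active columns, the number of inactive $t$ with $U_t=z/\|z\|$ is binomial with mean at least $(p-k)/(n|\mathcal D|)=p^{1-o(1)}$. Uniformly over these $t$,
\[
w_t=\varepsilon\|z\|+O_P\big(\sqrt{k\log p/n}\big)\ge4-o_P(1),
\]
whereas $w_{J_1}=1+O_P(\sqrt{k/n})$. By Fubini's theorem, we can fix a sequence of designs with all the stated properties.
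\end{proof}

\subsection{Discussion}
In Proposition~\ref{pr:opt}, $\mu\|\beta\|_{(\ell)}\le(4+o(1))\bmin$, and the other terms on the right of \eqref{eq:main}, with $\delta=1/n$, are $o(\bmin)$. The term $\mu\Lambda\|\beta\|_{(\ell)}$ is therefore necessary up to the factor $\Lambda$.

To summarize, let $\log p=n^\alpha$ and $\mu\asymp n^{-\gamma}$, where $0<\alpha<1$ and $0<\gamma<(1-\alpha)/2$. Consider designs with $n\rho^2\to1$ and $\nu=O(1/n)$, equal magnitudes and no noise. The table lists the exponent of $n$ in the largest guaranteed sparsity.
\begin{center}
\begin{tabular}{l|ccc}
 & $\gamma<\alpha/2$ & $\alpha/2<\gamma<\alpha$ & $\gamma>\alpha$\\ \hline
Ahmed and Bajwa~\cite{AB} & $\gamma$ & $\gamma$ & $2\gamma-\alpha$\\
Worst-case bound or Bernstein argument & $\gamma$ & $\gamma$ & $1-\alpha$\\
Theorem~\ref{th:main} & $2\gamma$ & $1-\alpha$ & $1-\alpha$
\end{tabular}
\end{center}
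The last row is attained with $d=k$. It cannot be improved even with $d=p^{1-\epsilon}$ for a fixed $\epsilon>0$. This follows from Proposition~\ref{pr:opt} for the first column and from Corollary~\ref{co:flat} for the other two.

\section{Conclusion}\label{sec:conc}
For random supports and coefficients of comparable size, all nearly tight designs with small average coherence share the same screening threshold and the same exponent of the minimum model size, provided that their worst-case coherence is somewhat below $1/\sqrt{\log p}$. Somewhat above that level this can fail. A gap of a factor $(\log n)^{3/2}$ in $\mu$ remains between Corollary~\ref{co:flat} and Proposition~\ref{pr:opt}. We have not tried to make the constants in the error terms small.

\appendices
\section{A Moment Comparison Inequality}\label{ap:mom}
Random vectors in this appendix take finitely many values, and a prime denotes an independent copy. For independent $U,V$ and even $q$, we have $\E(U^\top V)^q=\langle\E U^{\otimes q},\E V^{\otimes q}\rangle$. The Cauchy--Schwarz inequality therefore gives
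\begin{equation}\label{eq:CS}
\Lq{U^\top V}q^2\le\Lq{U^\top U'}q\,\Lq{V^\top V'}q .
\end{equation}

\begin{definition}
Let $m\ge2$ be even. A random vector $U$ is \emph{$(m,B)$-bounded} if $\Lq{U^\top U'}m\le B$. It is \emph{$(m,B)$-regular} if, in addition, $\Lq{v^\top U}q\le\sqrt{Bq/m}\,\|v\|$ for all $v$ and all real $q\in[2,m]$.
\end{definition}
By \eqref{eq:CS}, both properties are preserved under mixtures.

\begin{lemma}\label{le:stab}
Let $U$ be an $(m,B)$-bounded vector on a finite probability space, with $B\ge1$ and mean $c$. Write $c_E=\E[U\mid E]$. Suppose that
\[
1+\|c_E\|^2\le(1+\|c\|^2)\Pr(E)^{-16/m}
\]
for every event $E$ of positive probability. Then $\|c\|^2\le B$, and $U-c$ is $(m,CB)$-regular.
\end{lemma}

\begin{proof}
We have $\|c\|^2=\E U^\top U'\le B$, and $U-c$ is $(m,4B)$-bounded by Jensen's inequality. Fix a unit vector $v$. By \eqref{eq:CS}, $\Lq{v^\top(U-c)}m\le2\sqrt B$, which settles the case $q\ge m/32$.

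Let $2\le q<m/32$ and $\kappa=16/m$. For an event $E$ of probability $u\in(0,1)$, the hypothesis for $E$ and $E^c$ gives
\begin{align*}
u\|c_E-c\|^2&\le u\|c_E\|^2+(1-u)\|c_{E^c}\|^2-\|c\|^2\\
&\le2B\big(u^{1-\kappa}+(1-u)^{1-\kappa}-1\big)\le2Bu\,(u^{-\kappa}-1+\kappa).
\end{align*}
Thus $\|c_E-c\|\le\phi(u):=(2B\kappa u^{-\kappa}\log(e/u))^{1/2}$. Take $E=\{\pm v^\top(U-c)\ge x\}$ with $x>0$. Then $x\le\phi(\Pr(E))$, so the positive and negative parts of $v^\top(U-c)$ are stochastically dominated by $\phi$ of a uniform variable. Since $\kappa q/2\le1/4$,
\[
\E|v^\top(U-c)|^q\le2(2B\kappa)^{q/2}\int_0^1u^{-1/4}\log^{q/2}(e/u)\,du\le(CBq/m)^{q/2}.\qedhere
\]
\end{proof}

\begin{proposition}\label{pr:mom}
Let $\xi$ be $(m,B_1)$-regular, and let $T$ be independent of $\xi$ and $(m,B_2)$-bounded. Then
\[
\Lq{T^\top\xi}q\le C\sqrt{B_1B_2\,q/m},\qquad 2\le q\le m .
\]
\end{proposition}

Conditioning on $T$ would give this bound with $\max\|T\|^2$ in place of $B_2$. In our application $\|T\|=1$, while $B_2=2\mu$.

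\begin{proof}
Fix $m$, and let $K\ge1$ be the least constant for which the inequality holds for all such pairs and all $q\in[2,m]$. By \eqref{eq:CS}, $K\le\sqrt m$, so we may assume $m\ge8$. We show that $K\le C\sqrt K$. In Steps 1--3, $P$ is the law of an $(m,1)$-regular vector, and $D(\cdot\|\cdot)$ denotes relative entropy.

\emph{Step 1 (A change of measure).} Let $U\sim Q\ll P$ and $D=D(Q\|P)$. We claim that there are a set $\mathcal G$ and a decomposition $U\one_{\mathcal G}(U)=c(U)+\zeta(U)$ in which $\zeta(U)$ is centered and $(m,C)$-regular, $\|c(U)\|\le e$, and
\begin{equation}\label{eq:tilt}
Q(\mathcal G^c)+\E\|c(U)\|^2\le C(D+1)/m .
\end{equation}
For a non-empty subset $A$ of the support of $Q$, put
\[
c_A=\E[U\mid U\in A],\qquad x_A=\log\max_{z\in A}\frac{Q(z)}{Q(A)P(z)}\ge0 .
\]
Regularity of $P$ gives $\|c_A\|\le e^{x_A/q}\sqrt{q/m}$ for $2\le q\le m$. Taking $q=\min\{x_A+2,m\}$ yields
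\begin{equation}\label{eq:cA}
\log(1+\|c_A\|^2)\le8(x_A+2)/m .
\end{equation}
Partition the support greedily: from the remaining set $R$, remove a non-empty $A$ that maximizes $\log(1+\|c_A\|^2)-16x_A/m$. By \eqref{eq:cA}, $x_A\le2x_E+2$ for every non-empty $E\subset R$.

Fix $u>0$, and consider the first time at which a cell with $x_A>4u+2$ is removed. The set $E=R\cap\{Q/P\le e^u\}$ is then empty or has $x_E>2u$. In either case $Q(E)\le e^{-u}$. Hence the cell $A(U)$ that contains $U$ satisfies
\[
\Pr(x_{A(U)}>4u+2)\le e^{-u}+Q(\log(Q/P)>u).
\]
Integrating over $u$ and using $\E_Q\log_+(Q/P)\le D+1$, we get $\E x_{A(U)}\le4D+10$.

Let $\mathcal G$ be the union of the cells with $x_A\le m$. Conditioned on such a cell, $U$ is $(m,e^2)$-bounded. It satisfies the hypothesis of Lemma~\ref{le:stab} by maximality, because $x_E\le x_A+\log(Q(A)/Q(E))$ for $E\subset A$. Put $c=c_A$ and $\zeta=U-c_A$ on these cells, and $c=\zeta=0$ elsewhere. Lemma~\ref{le:stab} gives the regularity of $\zeta$ and $\|c\|\le e$. Now \eqref{eq:tilt} follows from \eqref{eq:cA} and Markov's inequality.

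\emph{Step 2 (A dependent pair).} Let $(U,V)\sim\pi\ll P\otimes P$ have marginals $\pi_1,\pi_2$ and mutual information $I$. Put $D=D(\pi\|P\otimes P)=I+D(\pi_1\|P)+D(\pi_2\|P)$. We claim that there is a set $\mathcal B$ with $\pi(\mathcal B)\le C(D+1)/m$ such that
\begin{equation}\label{eq:pair}
|\E_\pi U^\top V|\le CK\sqrt{I/m}+C(D+1)/m+\E_\pi|U^\top V|\one_{\mathcal B}.
\end{equation}
Apply Step~1 to both marginals, and put $f=\zeta_1^\top\zeta_2+c_1^\top\zeta_2+\zeta_1^\top c_2$. In this step, $\E_0$, $\Pr_0$ and $L^q$ norms refer to $\pi_1\otimes\pi_2$. Then $\E_0f=0$. By the definition of $K$ and by regularity, $\Lq fq\le\theta\sqrt q$ for $2\le q\le m$, where $\theta=CK/\sqrt m$.

Let $\psi=d\pi/d(\pi_1\otimes\pi_2)$, $\hat\psi=\min\{\psi,e^m\}$ and $E=\{\psi>e^2\}$. We have $I=\E_0[\psi\log\psi-\psi+1]$. The integrand is at least $(\psi-1)^2/C$ on $E^c$ and at least $\frac12\psi\log\psi$ on $E$. Therefore
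\[
|\E_0f(\hat\psi-1)\one_{E^c}|\le C\theta\sqrt I,\qquad {\Pr}_0(E)\le I,\qquad \E_0\psi\sqrt{\log\psi}\,\one_E\le\sqrt{2I}.
\]
Put $\Psi=\exp\min\{f^2/(e^{10}\theta^2),m\}$. On $E$, by distinguishing whether or not $|f|\le e^5\theta\sqrt{\log\psi}$, we find
\[
|f|\hat\psi\le e^5\theta\,\psi\sqrt{\log\psi}+|f|\Psi .
\]
Markov's inequality gives $\Pr_0(\log\Psi\ge q)\le e^{-5q}$ for $q\ge2$, so $\Lq\Psi4\le C$. By H\"older's inequality, $\E_0|f|\Psi\one_E\le C\theta\sqrt I$. Altogether, $|\E_0f\hat\psi|=|\E_0f(\hat\psi-1)|\le C\theta\sqrt I$.

Let $\mathcal B=(\mathcal G_1\times\mathcal G_2)^c\cup\{\psi>e^m\}$. Its probability is as claimed, by \eqref{eq:tilt} and $\pi(\psi>e^m)\le2I/m$. Since $f+c_1^\top c_2=U^\top V\one_{\mathcal G_1\times\mathcal G_2}$, we have
\[
\big|\E_\pi U^\top V-\E_0\hat\psi(f+c_1^\top c_2)\big|\le\E_\pi|U^\top V|\one_{\mathcal B}.
\]
Finally, $\E_0\hat\psi|c_1^\top c_2|\le\E_\pi\|c_1\|\|c_2\|\le C(D+1)/m$. This proves \eqref{eq:pair}.

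\emph{Step 3 (Sums).} Let $M\le m$, let $\xi_1,\dots,\xi_M,\xi'_1,\dots,\xi'_M$ be independent with law $P$, and put $F=\sum_{i,j}\xi_i^\top\xi_j'$. We claim that
\begin{equation}\label{eq:sum}
\Lq F{m/4}\le CKM .
\end{equation}
Let $Q$ be the law of the $2M$ vectors conditioned on an event $E$ of probability $e^{-D}$. Its relative entropy with respect to $P^{\otimes2M}$ is $D$. Apply Step~2 to the conditional law under $Q$ of $(\xi_i,\xi_j')$ given $(\xi_{<i},\xi'_{<j})$. Let $I_{ij}$ and $D_{ij}$ be the averages of the resulting informations and entropies, and let $\mathcal B_{ij}$ be the resulting exceptional event.

By the chain rule, $\sum_{i,j}I_{ij}$ is the mutual information under $Q$ between the two $M$-tuples, which is at most $D$. Also by the chain rule, for each fixed $j$ the averaged relative entropies of the first marginals sum over $i$ to at most $D$. The same holds for the second marginals with $i$ fixed. Hence $\sum_{i,j}D_{ij}\le(2M+1)D$.

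Since $Q\le e^DP^{\otimes2M}$ and $m^{1/m}\le2$, H\"older's inequality gives
\[
\E_Q|\xi_i^\top\xi_j'|\one_{\mathcal B_{ij}}\le e^{D/m}Q(\mathcal B_{ij})^{1-1/m}\le Ce^{D/m}(D_{ij}+1)/m .
\]
We average \eqref{eq:pair}, sum over $i,j$, and use $\sum_{i,j}\sqrt{I_{ij}}\le M\sqrt D$. The result is
\[
|\E[F\mid E]|\le CKM\sqrt{D/m}+Ce^{D/m}\frac{MD+M^2}m\le CKMe^{2D/m}.
\]
The choice $E=\{\pm F\ge x\}$ gives $\Pr(|F|\ge x)\le2(CKM/x)^{m/2}$, and \eqref{eq:sum} follows by integration.

\emph{Step 4 (Self-improvement).} By scaling, let $B_1=B_2=1$. Multiplying $\xi$ by an independent random sign changes neither the hypotheses nor the conclusion, so let $\xi$ be symmetric. Let $q\le m/4$ be even, and put $M=\lfloor m/(4q)\rfloor$ and $N=Mq$. Given $T$, every term in the multinomial expansion of $(T^\top\sum_{i\le M}\xi_i)^N$ has non-negative expectation. Keeping only the term with all exponents equal to $q$, and applying Jensen's inequality in $T$, we get
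\[
\E\Big(T^\top\sum_{i\le M}\xi_i\Big)^N\ge\frac{N!}{(q!)^M}\Lq{T^\top\xi}q^N\ge\Big(\frac Me\Lq{T^\top\xi}q\Big)^N .
\]
By \eqref{eq:CS} and \eqref{eq:sum}, the left side is at most $(CKM)^{N/2}$. Hence
\[
\Lq{T^\top\xi}q\le C\sqrt{K/M}\le C\sqrt{Kq/m}.
\]
For even $q\in(m/4,m]$, the last bound follows directly from \eqref{eq:CS}. Other values of $q$ are rounded up to an even integer. Thus $K\le C\sqrt K$, and so $K\le C^2$.
\end{proof}

\section{Proof of Lemma~\ref{le:dec}}\label{ap:dec}
If $\log p\le16\Lambda$, take $\Omega=[[p]]$, $u_t=c_j=0$ and $s_t=1$. Otherwise, let $m\ge2$ be the largest power of two with $8m\Lambda\le\log p$. Note that $1+1/\mu\le e^\Lambda$.

\emph{Step 1 (Extracting a regular cell).} Let $s\ge2$ be even. For $A\subset[[p]]$, write $c_A$ for the mean of the columns in $A$, and let $T$ be uniform on $A$. If $|A|\ge e^{s\Lambda}$, then $\E(X_T^\top X_{T'})^s\le\mu^s+1/|A|\le2\mu^s$. Thus $X_T$ is $(s,2\mu)$-bounded.

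Now let $R\subset[[p]]$ have $|R|\ge e^{2s\Lambda}$, and choose a non-empty $A\subset R$ that maximizes $(1+\|c_A\|^2/\mu)|A|^{16/s}$. Comparison with $R$ gives $|A|\ge|R|e^{-s\Lambda/16}\ge e^{s\Lambda}$. By maximality, Lemma~\ref{le:stab} applies to $X_T/\sqrt\mu$ with $B=2$. Hence $\|c_A\|^2\le2\mu$, and $X_T-c_A$ is $(s,C\mu)$-regular.

\emph{Step 2 (The vectors $c_j$).} Starting from $[[p]]$, remove such cells with $s=m$ until fewer than $e^{2m\Lambda}\le p^{1/4}$ indices remain. Let $\Omega$ be the union of the cells. Let $c_j$ be the mean of the cell that contains $j$, and let $c_j=0$ for $j\notin\Omega$. Then (iii) holds, its last part by Jensen's inequality. For $J$ uniform on $[[p]]$, the vector $\xi=(X_J-c_J)\one_\Omega(J)$ is a mixture of $(m,C\mu)$-regular vectors, so it is $(m,C\mu)$-regular.

\emph{Step 3 (The vectors $u_t$).} Let $C_1$ be a large absolute constant. Call row $t$ \emph{$s$-good} if some $u$ with $\|u\|^2\le2\mu$ satisfies
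\[
\Lq{(H_{tJ}-u^\top c_J)\one_\Omega(J)}q\le C_1\mu\sqrt{q/s}\qquad\text{for all }q\ge2 .
\]
The variable on the left is bounded by $3\mu$. So the inequality is automatic for $q\ge s$, and every row is $1$-good.

We claim that, for even $s\le m$, fewer than $e^{2s\Lambda}$ rows fail to be $s$-good. Otherwise, Step~1 extracts a cell $A$ from the failing rows. Put $u=c_A$ and $\zeta=X_T-u$, where $T$ is uniform on $A$ and independent of $J$. Then
\begin{equation}\label{eq:three}
(H_{TJ}-u^\top c_J)\one_\Omega(J)=\zeta^\top X_J\one_\Omega(J)+u^\top\xi-\one\{J=T\in\Omega\}.
\end{equation}
For $2\le q\le s$, each term on the right has $L^q$ norm at most $C\mu\sqrt{q/s}$. For the first term this is Proposition~\ref{pr:mom}, since $\zeta$ is $(s,C\mu)$-regular and $X_J$ is $(s,2\mu)$-bounded. For the second it is the regularity of $\xi$. For the third, $p^{-1/q}\le e^{-\Lambda s/q}\le\mu\sqrt{q/s}$.

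Thus \eqref{eq:three} has $L^q$ norm at most $C_2\mu\sqrt{q/s}$, where $C_2$ does not depend on $C_1$. By Markov's inequality, the conditional $L^q$ norm given $T=t$ exceeds twice this bound for at most a fraction $2^{-q}$ of the rows $t\in A$. These fractions sum to less than one over even $q\le s$. Some $t\in A$ therefore satisfies all of these bounds. Rounding other values of $q$ up, we see that $t$ is $s$-good if $C_1\ge\max\{3,3C_2\}$. This contradiction proves the claim.

Let $s_t$ be the largest power of two, at most $m$, for which $t$ is good, and let $u_t$ be a corresponding vector. Then (i) holds. For $s<m$, rows with $s_t=s$ are not $2s$-good, so there are at most $e^{4s\Lambda}$ of them. At most $p\le e^{16m\Lambda}$ rows have $s_t=m$, and fewer than $e^{2m\Lambda}\le p^{1/4}$ have $s_t<m$. This proves (ii).\qed

\section{Proof of Lemma~\ref{le:row}}\label{ap:row}
The Doob martingale of $\sum_ia_if(J_i)$ has increments $\tilde a_iY_i$, where
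\[
Y_i=f(J_i)-\E[f(J_i)\mid J_{<i}],\qquad \tilde a_i=a_i-\frac1{N-i}\sum_{l>i}a_l .
\]
Put $\omega=N/(N-k)\le2$. Since $|\tilde a_i-a_i|\le\|a\|_1/(N-k)$, we have $\|\tilde a\|\le\omega\|a\|$ and $\|\tilde a\|_{(\ell)}\le2\|a\|_{(\ell)}$.

Given $J_{<i}$, the law of $J_i$ is at most $\omega$ times the uniform law. Conditionally, therefore, $\E Y_i^2\le\omega v^2$ and $\Lq{Y_i}q\le3\theta\sqrt q$. The second bound implies
\begin{equation}\label{eq:sg}
\log\E[e^{\lambda Y_i}\mid J_{<i}]\le C\theta^2\lambda^2,\qquad\lambda\in\R .
\end{equation}
Chernoff's bound now gives \eqref{eq:rowb}.

Next, $|Y_i|$ exceeds $3e\theta\sqrt{2\Lambda}$ with conditional probability at most $e^{-2\Lambda}$. Splitting at this level, we obtain for integers $q\ge2$
\[
\E[|Y_i|^q\mid J_{<i}]\le\omega v^2(3e\theta\sqrt{2\Lambda})^{q-2}+(3\theta\sqrt{2q})^qe^{-\Lambda}\le\frac{q!}2v_1^2\kappa^{q-2},
\]
where $v_1^2=\omega v^2+C\theta^2/k$ and $\kappa=C\theta\sqrt\Lambda$. Hence the left side of \eqref{eq:sg} is also at most $\lambda^2v_1^2/(2(1-\kappa|\lambda|))$ for $|\lambda|<1/\kappa$.

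Use \eqref{eq:sg} for the $\ell$ largest $|\tilde a_i|$. Use the new bound for the others, each of which is at most $\|\tilde a\|_{(\ell)}/\sqrt\ell$. Since $\|a\|^2/k\le\|a\|_{(\ell)}^2$, we get $\log\E e^{\lambda Z}\le\lambda^2V/(2(1-\kappa_1|\lambda|))$ for $|\lambda|<1/\kappa_1$, where
\[
V=\sigma^2+\omega^3v^2\|a\|^2+C\theta^2\|a\|_{(\ell)}^2,\qquad \kappa_1=2\kappa\|a\|_{(\ell)}/\sqrt\ell .
\]
It follows that $\Pr(|Z|>\sqrt{2Vx}+\kappa_1x)\le2e^{-x}$ \cite[Sec.~2.4]{BLM}. This gives \eqref{eq:rowa}, because $\omega^{3/2}\le1+4k/N$ and $x\le\ell$.\qed

\section{Proof of Lemma~\ref{le:str}}\label{ap:str}
We may assume $\log p>16\Lambda$. At a cost $k^2/p\le\delta$ in probability, take the $J_i$ to be independent. Let $M(a)$ denote the maximum in the lemma. Symmetrization with independent signs $\epsilon_i$ gives
\[
\Lq{M(a)}\Lambda\le2\Big\|\max_t\Big|u_t^\top\sum_i\epsilon_ia_ic_{J_i}\Big|\Big\|_{L^\Lambda}.
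\]
By the Cauchy--Schwarz and Kahane--Khintchine inequalities,
\begin{equation}\label{eq:M1}
\Lq{M(a)}\Lambda\le C\mu\sqrt\Lambda\|a\|.
\end{equation}

For a second bound, put $A=\sum_ia_i^2c_{J_i}c_{J_i}^\top$. Given the $J_i$, Khintchine's inequality with exponent $\log p\ge\Lambda$ bounds the $L^\Lambda$ norm of the symmetrized maximum by $C\sqrt{\mu\ell\|A\|}$. The matrix Chernoff inequality \cite[Theorem~1.1]{Tropp} implies that a sum $A$ of independent positive semidefinite $n\times n$ matrices, each of norm at most $R$, satisfies $\Pr(\|A\|\ge x)\le n2^{-x/R}$ for $x\ge2e\|\E A\|$. Here $R=2\mu\|a\|_\infty^2$, and $\|\E A\|\le\rho^2\|a\|^2$ by (iii). Integrating the tail gives
\begin{equation}\label{eq:M2}
\Lq{M(a)}\Lambda\le C\rho\sqrt{\mu\ell}\,\|a\|+C\mu\sqrt{\Lambda\ell}\,\|a\|_\infty .
\end{equation}
Now apply \eqref{eq:M1} to the $\ell$ largest entries of $a$, and \eqref{eq:M2} to the rest, which are at most $\|a\|_{(\ell)}/\sqrt\ell$ in absolute value. Together with \eqref{eq:M1} for the whole vector, this bounds $\Lq{M(a)}\Lambda$ by $C$ times the minimum in the lemma. Finally, $\Pr(M(a)>e\Lq{M(a)}\Lambda)\le e^{-\Lambda}\le\delta$.\qed

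\end{document}
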